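\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\def\R{\mathbb{R}}
\def\E{{\mathcal E}}
\def\A{{\mathcal A}}
\def\N{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cR{{\mathcal R}}
\def\cL{{\mathcal L}}
\def\cK{{\mathcal K}}
\def\cZ{{\mathcal Z}}
\def\cH{{\mathcal H}}
\def\mm{{\mathsf m}}
\def\ms{{\mathsf s}}
\def\me{{\mathsf e}}
\def\eb{\varepsilon}
\def\al{\alpha}
\def\de{\delta}
\def\ls{\lesssim}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\title[Extinction for the Marine Riser Equation]{Finite-time extinction for the
Marine Riser model with drag of high power}
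\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the clamped marine riser equation with drag $bu_t|u_t|^p$ and a finite-volume
feedback for which the energy is positive definite. For all sufficiently large $p$ we construct
nonzero solutions of finite energy that come to rest in finite time, although the drag is
superlinear. Their initial data have $\frac12-\frac2p$ derivatives more than finite energy
requires, measured in the real interpolation scale. This number is optimal: if nonzero data have
more derivatives, then the energy is bounded from below by a negative power of time.
\end{abstract}

\maketitle

\section{Introduction}

We ask how quickly a single solution of the controlled marine riser equation
\be\label{riser}
mu_{tt}+ku_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+bu_t|u_t|^p
=-\mu\sum_{j=1}^N\overline u_j(t)\chi_{\Omega_j}(x),\quad x\in(0,L),\ t>0,
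\ee
with clamped ends,
\be\label{bc}
u=u_x=0\quad\text{at } x=0 \text{ and } x=L,
\ee
can approach the state of rest. The mass density $m$, the bending stiffness $k$ and the drag
coefficient $b$ are positive, $\gamma\in\R$ measures the Coriolis force, and $a\in C^1[0,L]$ is
the effective tension. The right-hand side is a feedback of gain $\mu\ge0$: the interval is cut
into cells $\Omega_j$ of length $h=L/N$, and $\overline u_j$ is the mean of $u$ over $\Omega_j$.
The energy
$$
\E(u(t))=\frac m2\|u_t\|^2+\frac k2\|u_{xx}\|^2+\frac12\int_0^La\,u_x^2\,dx
+\frac{\mu h}2\sum_{j=1}^N\overline u_j^2
$$
does not increase along solutions. Our standing assumption is that, for some $c>0$,
\be\label{coer}
\E(u)\ge c\,(\|u_t\|^2+\|u_{xx}\|^2)\quad\text{for all }(u,u_t)\in H^2_0(0,L)\times L^2(0,L).
\ee

Stability and decay for the riser without control were studied in \cite{Ko,KaKu}. When the
tension is too negative the riser buckles. It can then be stabilized by controllers of the type
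introduced in \cite{AzTi}. This was done with Fourier modes in \cite{AKN}, and with the feedback
in \eqref{riser} by Kalantarov, Namazov and Titi \cite{KNT}. They show that \eqref{coer} holds
when $h$ is small and $\mu$ is large, and that the energy then decays at least polynomially for
every $p\ge1$.

Much less is known about lower bounds. For the wave equation with the same damping the classical
upper bound is $t^{-2/p}$ (see \cite{Na,HaTe}), and Haraux \cite{Ha3} asked whether individual
solutions attain it. Polynomial lower bounds are available for sufficiently regular solutions of
string and beam equations \cite{Ha2,AB}. For a wave equation with a superlinear restoring force,
Liao \cite{Li} recently proved that $t^{-2/p}$ is sharp for the supremum over all data. These
results do not apply to a fixed solution that merely has finite energy.

So one may ask whether any lower bound, however weak, holds for all nonzero solutions of
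\eqref{riser}--\eqref{bc}. This seems plausible, since the drag is negligible at small
velocities and extinction in finite time is usually caused by sublinear friction
(see, e.g., \cite{CaGa}). We show that for large $p$ there is no such bound, and we find the
regularity at which a lower bound appears. Let $\cH_\theta$ be the space of data having
$2\theta$ derivatives more than finite energy requires; it is defined by \eqref{Htheta} below.
Under assumption \eqref{coer} we prove the following.

\begin{itemize}
\item There is an absolute constant $p_0$ such that, for $p\ge p_0$ and all small $t_*>0$, some
solution with data in $\cH_{1/4-1/p}$ vanishes for $t\ge t_*$, while its energy is comparable to
$(t_*-t)^{1/2-2/p}$ for $t<t_*$ (Theorem \ref{T1}). In particular, backward uniqueness fails in
the energy space.
\item If $p\ge8$ and $\frac14-\frac1p<\theta<1$, then the energy of every nonzero solution with
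data in $\cH_\theta$ has a polynomial lower bound (Theorem \ref{T2}).
\item Consequently, for $p\ge p_0$ and $0<\theta<1$, the space $\cH_\theta$ contains nonzero data
that are brought to rest in finite time if and only if $\theta\le\frac14-\frac1p$.
\end{itemize}

We do not compute $p_0$, and our theorems do not cover the purely quadratic drag $p=1$. The
example does persist for drag laws that are quadratic on any prescribed bounded range of
velocities (Remark \ref{R1}).

In the example the whole motion focuses at the midpoint of the riser and is absorbed there. Two
earlier results are close to it in spirit. Joly, M\'etivier and Rauch \cite{JMR} showed that
superlinear damping absorbs focusing oscillations of the wave equation in the high-frequency
limit. Haraux and Weissler \cite{HaWe} found a self-similar solution of a semilinear heat equation
that issues from zero data. We also reverse time and start from a self-similar solution. Its
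profile is a perturbation of Boussinesq's solution for an infinite beam, one point of which is
moved with constant velocity (see \cite[Chapter 3]{Gr}).

The main work is to pass from the line to the riser. The beam equation has infinite speed of
propagation, so the self-similar solution cannot simply be cut off. Its high frequencies are
reflected at the ends arbitrarily soon and partly refocus (the Talbot effect), and they have only
the regularity that is critical for the nonlinearity.

The paper is arranged as follows. Section 2 contains the notation, the quoted results and an
interpolation lemma. Section 3 treats the linear equation, and Section 4 the self-similar
solution. The example is constructed in Section 5, and the lower bound is proved in Section 6.

\section{Preliminaries}

After rescaling $x$, $t$ and $u$ we may assume that $m=k=b=1$ and $L=\pi$. With $\Omega=(0,\pi)$,
equation \eqref{riser} becomes
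\be\label{eq}
u_{tt}+u_{xxxx}+\gamma u_{tx}+g(u_t)=Ru,\qquad g(s):=|s|^ps,
\ee
where $Ru:=(au_x)_x-\mu\sum_j\overline u_j\chi_{\Omega_j}$ is bounded from $H^2(\Omega)$ to
$L^2(\Omega)$. Throughout,
$$
p\ge8,\qquad \al:=\frac1p,\qquad \de:=\frac14-\frac1p,\qquad \jb y:=(1+y^2)^{1/2}.
$$
We write $\|\cdot\|$ for the $L^2$ norm in $x$, and $X\ls Y$ for $X\le CY$. The letters
$\tau,\ell,T$ always denote numbers of the form $2^{-j}$, $j\ge0$. Constants do not depend on them.

Let $H:=H_0^2(\Omega)\times L^2(\Omega)$, with $\|(u,v)\|_H^2=\|u_{xx}\|^2+\|v\|^2$, and let
$D:=(H^4\cap H^2_0)(\Omega)\times H_0^2(\Omega)$. For $0<\theta<1$ the interpolation space
$\cH_\theta:=(H,D)_{\theta,\infty}$ consists of those $U\in H$ for which there are $U^\tau\in D$
with
\be\label{Htheta}
\|U-U^\tau\|_H+\tau\|U^\tau\|_D\ls\tau^\theta\quad\text{for all }\tau.
\ee

By a solution we mean a distributional solution such that $U=(u,u_t)$ is continuous in $H$ and
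$u_t\in L^{p+2}_{t,x}$ on bounded time intervals. We use the following standard facts
(see \cite{LiSt,Br}). If $w$ is in this class and
$w_{tt}+w_{xxxx}+\gamma w_{tx}-Rw=f\in L^{(p+2)/(p+1)}_{t,x}$, then
\be\label{energy}
\E(w(t_2))-\E(w(t_1))=\int_{t_1}^{t_2}\!\!\int_\Omega fw_t\,dx\,dt .
\ee
Every $U(0)\in H$ determines a unique solution of \eqref{eq} for $t\ge0$, and the solution maps
are contractions for the norm $\E^{1/2}$. If $U(0)\in D$, then $U(t)\in D$, and the right
derivative satisfies $\|U_t(t)\|_H\ls\|U_t(0)\|_H$ for all $t\ge0$.

We also need four known results.

\begin{lemma}[see \cite{MoVa}]\label{MV}
If $\omega_n\in\R$ and $|\omega_n-\omega_{n'}|\ge d_n>0$ for $n'\ne n$, then for every interval $I$
$$
\int_I\Big|\sum_nb_ne^{i\omega_nt}\Big|^2dt\ls\sum_n(|I|+d_n^{-1})|b_n|^2 .
$$
\end{lemma}

\begin{lemma}[see \cite{Bo}, {\cite[Theorem 1.1]{KiVi}}]\label{Bou}
For $\Lambda\ge1$,
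$$
\Big\|\sum_{j\in\mathbb Z,\,|j|\le\Lambda}b_je^{i(j^2t+jx)}\Big\|_{L^8((0,2\pi)^2)}
\ls\Lambda^{1/8}\Big(\sum_j|b_j|^2\Big)^{1/2}.
$$
\end{lemma}

By Bernstein's inequality the same sum is bounded in $L^8_tL^\infty_x$, with $\Lambda^{1/4}$ in
place of $\Lambda^{1/8}$. On the line, the Strichartz estimate in $L^8_tL^4_x$ similarly gives
$\|e^{it\partial_x^2}Z\|_{L^8_tL^\infty_x}\ls\Lambda^{1/4}\|Z\|$ when the Fourier transform of $Z$
is supported in $[-\Lambda,\Lambda]$.

\begin{lemma}[van der Corput, see {\cite[Lemmas 4.2, 4.4, 4.8, Theorem 5.9]{Ti}}]\label{vdC}
Let $q(\xi)=t\xi^2+z\xi$ with $t>0$, $z\in\R$, and let $\Lambda\ge1$. Put
$$
\mathcal I(z):=\int_0^\Lambda e^{iq(\xi)}d\xi,\qquad
\Sigma(z):=\sum_{0<n\le\Lambda,\ n\in\mathbb Z+1/2}e^{iq(n)} .
$$
Then $|\mathcal I|\ls\min\{t^{-1/2},1/\min_{[0,\Lambda]}|q'|\}$ and
$|\Sigma|\ls\Lambda t^{1/2}+t^{-1/2}$. If $|q'|\le15\pi/8$ on $[0,\Lambda]$, then
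$|\Sigma-\mathcal I|\ls1$.
\end{lemma}

\begin{lemma}[see {\cite[Corollary 2.6]{HHK}}]\label{UV}
Let $1\le\nu<2$, and let $\Phi$ be a continuous function on $[0,T]$ with values in a Hilbert space.
Suppose that $\Phi(0)=0$ and that the $\nu$-variation
$\sup(\sum_j\|\Phi(t_{j+1})-\Phi(t_j)\|^\nu)^{1/\nu}$, taken over all partitions, is at most $1$.
Then $\Phi=\sum_ic_i\Phi_i$ on $[0,T)$, where $\sum|c_i|\le C_\nu$ and each $\Phi_i$ is a step
function $\sum_j\chi_{J_j}Z_j$, with disjoint intervals $J_j$ and $\sum_j\|Z_j\|^2\le1$.
\end{lemma}

We measure regularity by differences in time, since these respect the boundary conditions.
Functions given for $t>0$, $x\in\R$ are extended by zero to $t<0$. Put
$$
\Delta_\tau w(t):=w(t)-w(t-\tau),\qquad A_\tau w(t):=\frac1\tau\int_{t-\tau}^tw(s)\,ds,\qquad
w_{(\tau)}:=A_\tau\Delta_\tau w .
$$
Since $A_\tau-A_{2\tau}=\frac12A_\tau\Delta_\tau$, we have
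\be\label{LP}
w=w_{(T)}+\frac12\sum_{\tau<T}w_{(\tau)}\quad\text{on }(0,T).
\ee
For a given $T$ and $\tau,\ell\le T$ let
\begin{gather*}
\me(w):=\sup_{t\le T}\Big(\|w(t)\|^2+\Big\|\partial_x^2\int_0^tw\,ds\Big\|^2\Big)^{1/2},\qquad
\ms_\tau(w):=\Big(\sum_I\|A_\tau w\|^8_{L^\infty(I\times\R)}\Big)^{1/8},\\
\mm_\ell(w):=\sup_{J\subset(0,T),\,|J|\le\ell}\|w\|_{L^\infty_xL^2_t(J)} .
\end{gather*}
Here $J$ is an interval, and $I$ runs over the dyadic subintervals of $(0,T)$ of length $\tau$.
We write $\tilde I:=I\cup(I-\tau)$. Since $p\ge8$,
\be\label{Lp}
\|A_\tau w\|^{p+2}_{L^{p+2}((0,T)\times\R)}\le\tau\,\ms_\tau(w)^p\sup_{t\le T}\|w(t)\|^2 .
\ee
For velocities we use the norms
\begin{gather*}
\|w\|_{X_T}:=\sup_{\tau,\ell\le T}\tau^{-\de}\Big(\me(\Delta_\tau w)
+\tau^{1/4}\ms_\tau(\Delta_\tau w)+\frac{\mm_\ell(\Delta_\tau w)}{\tau^{1/4}+\ell^{1/2}}\Big),\\
[w]_T:=\sup_{\tau\le T}\tau^\al\|w_{(\tau)}\|_{L^\infty((0,T)\times\R)}\le\|w\|_{X_T},\qquad
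\|w\|_{\cS_T}:=\sum_{\ell\le T}\ell^{-1/4}\mm_\ell(w).
\end{gather*}
For forces we put $\|f\|_J:=\|f\|_{L^1_xL^2_t(J)}$ and
$$
\|f\|_{\N_T}:=\inf\sum_j|J_j|^{1/4}\|f_j\|_{J_j},\qquad
\|f\|_{Y_T}:=\sup_{\tau\le T}\tau^{-\de}\|\Delta_\tau f\|_{\N_T}.
$$
The infimum is over all decompositions $f=\sum f_j$ on $(0,T)\times\R$ in which $f_j$ is supported
in a time interval $J_j\subset(0,T)$. Note that $|f|\le|\tilde f|$ implies
$\|f\|_{\N_T}\le\|\tilde f\|_{\N_T}$. By \eqref{Lp} we have
$\|w_{(\tau)}\|_{L^{p+2}}^{p+2}\le\tau^{2\de}\|w\|_{X_T}^{p+2}$, so \eqref{LP} gives
\be\label{XLp}
\|w\|_{L^{p+2}((0,T)\times\R)}\ls\|w\|_{X_T}.
\ee

\begin{lemma}\label{int}
Let $p>10$, $0<\eb\le1$, $\|\phi\|_{X_T}\le M$ and $[\phi]_T\le M\eb$. Then, with constants
depending on $M$ and $p$,
\begin{align}
\mm_\ell(\phi)&\ls\eb^{4\de}\ell^{1/4+\de},\label{i1}\\
\|\Delta_\tau\phi\|_{\cS_T}&\ls\tau^\de(\eb^{2\de}+T^{1/4}),\label{i2}\\
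\big\||\phi(\cdot-s)|^pw\big\|_{\N_T}&\ls\eb^{p-10}\|w\|_{\cS_T}
\quad\text{for all $w$ and all time shifts }s\ge0.\label{i3}
\end{align}
\end{lemma}

\begin{proof}
We have $\mm_\ell(\phi_{(\tau)})\ls\tau^\de\ell^{1/4}$ for $\tau\le\ell$, and
$\mm_\ell(\phi_{(\tau)})\ls\eb\tau^{-\al}\ell^{1/2}$ for all $\tau$. In \eqref{LP} we use the
first bound for $\tau\le\eb^4\ell$ and the second otherwise. This gives \eqref{i1}. To get
\eqref{i2}, we use \eqref{i1} for $\ell\le\tau\eb^{-2}$ and the definition of $X_T$ for larger
$\ell$.

Next, let $G:=\sum_{\tau\le T}\tau^{10\al-1}|\phi_{(\tau)}|^{10}$. Then
$|\phi_{(\tau)}|\ls\tau^{-\al}\min\{\eb,(G\tau)^{1/10}\}$. Splitting \eqref{LP} at
$\tau=\eb^{10}/G$, we obtain the pointwise bound $|\phi|^p\ls\eb^{p-10}G$. For a dyadic interval
$I$ of length $\tau$,
$$
\int_\R\sup_{t\in I}|\phi_{(\tau)}|^2dx\le\frac1\tau\int_{\tilde I}\|\Delta_\tau\phi\|^2dt
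\ls\tau^{2\de},
$$
and therefore
$$
\big\|\chi_I|\phi_{(\tau)}|^{10}w\big\|_{\N_T}
\ls\tau^{1/4+2\de}\|\phi_{(\tau)}\|^8_{L^\infty(I\times\R)}\mm_\tau(w).
$$
This is unchanged if $\chi_I|\phi_{(\tau)}|^{10}$ is shifted in time. The sum over $I$ of the
eighth powers is $O(\tau^{-8\al})$, and $(10\al-1)+(\frac14+2\de)-8\al=-\frac14$. Summation over
$\tau$ gives \eqref{i3}.
\end{proof}

\section{Estimates for the linear equation}

In this section $\gamma$ is any real number. We compare the clamped problem
\be\label{lin}
u_{tt}+u_{xxxx}+\gamma u_{tx}=f,\qquad x\in\Omega,
\ee
with the equation $u_{tt}+u_{xxxx}=f$ on the line. The latter is the Schr\"odinger equation
$w_t=iw_{xx}+f$ for $w=u_t+iu_{xx}$.

\medskip\noindent\emph{Eigenfunctions.}
The operator $\A(u,v):=(v,-u_{xxxx}-\gamma v_x)$ with domain $D$ is skew-adjoint in $H$ and has a
compact inverse. So the complexification of $H$ has an orthonormal basis consisting of vectors
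$(\varphi/(i\omega),\varphi)$, $\omega>0$, and their conjugates, where
$\varphi''''+i\gamma\omega\varphi'=\omega^2\varphi$.

Put $\omega=r^2$, and let $\re r$ be large and $|\im r|\le1$. The function $e^{i\xi x}$ solves this
equation for four values $\xi=\zeta r+\gamma\zeta^2/4+O(1/r)$, $\zeta^4=1$, which are analytic in
$r$. Hence there is a basis of exponential solutions that agree on $\Omega$, up to $O(1/r)$, with
$$
e^{i\gamma x/4}e^{irx},\qquad e^{i\gamma x/4}e^{-irx},\qquad e^{-rx},\qquad
e^{i\gamma\pi/4}e^{-r(\pi-x)} .
$$
Up to errors $O(1/r)$ in the matrix, the boundary conditions for the coefficients $c_1,\dots,c_4$
of $\varphi$ in this basis are
\begin{gather*}
c_1+c_2+c_3=0,\qquad i(c_1-c_2)-c_3=0,\\
c_1e^{i\pi r}+c_2e^{-i\pi r}+c_4=0,\qquad i(c_1e^{i\pi r}-c_2e^{-i\pi r})+c_4=0 .
\end{gather*}
The determinant of this system is $\pm4i\cos\pi r$. At its zeros the rank is three and
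$c_2=-ic_1$. By Rouch\'e's theorem, the large zeros of the exact determinant consist of one simple
zero $n+O(1/n)$ for each large $n\in\mathbb Z+\frac12$. They are real because $\A$ is
skew-adjoint. The normalization $\|\varphi\|^2+\omega^{-2}\|\varphi''\|^2=1$ gives
$4\pi|c_1|^2=1+O(1/n)$. Thus, for suitable phases and constants $\kappa_1,\kappa_2$, we have
$\omega_n=n^2+O(1)$ and, uniformly on $\Omega$,
\be\label{eig}
\varphi_n(x)=\frac{e^{i\gamma x/4}}{\sqrt\pi}\cos\Big(nx+\frac\pi4\Big)+\kappa_1e^{-nx}
+\kappa_2e^{i\pi n}e^{-n(\pi-x)}+O\Big(\frac1n\Big).
\ee
The finitely many remaining modes are smooth and affect only the constants below.

\medskip\noindent\emph{Free waves.}
A free wave with data $Z$ is either the velocity component of $e^{t\A}Z$, $Z\in H$, extended by
zero outside $\Omega$, or the function $\re e^{it\partial_x^2}Z$, $Z\in L^2(\R;\mathbb C)$. It is
defined for all $t\in\R$. We claim that if $Z$ has norm at most one, then
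\be\label{free}
\mm_\ell(w)\ls\ell^{1/4},\qquad \mm_\ell(\Delta_\tau w)\ls\tau^{1/4}+\ell^{1/2},\qquad
\ms_\tau(w)\ls\tau^{-1/4},
\ee
and that on the line the term $\ell^{1/2}$ can be omitted.

On $\Omega$ we have $w=2\re\sum z_ne^{i\omega_nt}\varphi_n$ with $\sum|z_n|^2\le1$. The modes
$n\le\ell^{-1/2}$ contribute $O(\ell^{-1/4})$ pointwise, and to the others we apply Lemma \ref{MV}
with $d_n\sim n$. This gives the first bound. The same lemma gives the second, because
$(\ell+1/n)\min\{1,\tau n^2\}^2\le\ell+\tau^{1/2}$. On the line Lemma \ref{MV} is replaced by the
Kato smoothing estimate
$$
\int_\R\Big|\int b(\xi)e^{-it\xi^2}d\xi\Big|^2dt\ls\int|b(\xi)|^2\frac{d\xi}{|\xi|},
$$
which follows from Plancherel's theorem.

For the third bound, let $W=\sum_{n\le\Lambda}z_ne^{i\omega_nt}\varphi_n$ and
$|z|^2=\sum|z_n|^2$. Then
\be\label{Str}
\|W\|_{L^8(0,1;L^\infty)}\ls\Lambda^{1/4}|z| .
\ee
Indeed, after expanding $e^{i(\omega_n-n^2)t}$ in powers of $t$ we may assume $\omega_n=n^2$. The
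remainder in \eqref{eig} contributes $O(|z|)$. The other terms are bounded multiples of values of
$\sum z_ne^{i(n^2t+n\zeta)}$ at points with $\im\zeta\ge0$, and by the maximum principle it is
enough to bound this sum for real $\zeta$. With $n=j+\frac12$, its modulus equals
$|\sum z_ne^{i(j^2t+j(\zeta+t))}|$. So \eqref{Str} follows from Lemma \ref{Bou}.

Now let $\Lambda\ge\tau^{-1/2}$. We apply \eqref{Str} to $W$ and $W_t$ in the inequality
$$
\sup_I\|W\|_\infty^8\le\frac1\tau\int_I\|W\|_\infty^8\,dt+8\int_I\|W\|^7_\infty\|W_t\|_\infty\,dt
$$
and get $(\sum_I\sup_I\|W\|_\infty^8)^{1/8}\ls\Lambda^{1/2}|z|$. The operator $A_\tau$ multiplies
$z_n$ by a factor $O(\min\{1,(\tau n^2)^{-1}\})$. Cutting $A_\tau w$ at the frequencies
$2^j\tau^{-1/2}$, $j\ge0$, and summing, we obtain the third bound in \eqref{free}. The argument on
the line is the same.

\medskip\noindent\emph{Forced waves.}
For real $f\in L^1((0,T)\times\R)$, the velocities of the solutions with zero data are
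\begin{align*}
Kf&:=2\chi_\Omega(x)\re\sum_n\varphi_n(x)\int_0^t\!\!\int_\Omega e^{i\omega_n(t-s)}
\overline{\varphi_n(y)}f(s,y)\,dy\,ds,\\
K_0f&:=\re\int_0^te^{i(t-s)\partial_x^2}f(s)\,ds .
\end{align*}
The series converges in distributions since $\sum1/\omega_n<\infty$. Both operators commute with
$\Delta_\tau$. Their adjoints take test functions to bounded functions, so both are continuous from
weak $L^1$ to distributions.

Let $\Phi(t)$ be $\int_0^te^{-s\A}(0,f(s))\,ds$ in the case of $K$, and
$\int_0^te^{-is\partial_x^2}f(s)\,ds$ in the case of $K_0$. Denote by $\|f\|_*$ the
$\nu$-variation of $\Phi$ on $[0,T]$, where $1/\nu=\frac12+\al$. The norm of the increment of
$\Phi$ over $J$ is the supremum of $\int_J\int fw$ over free waves with unit data. By
\eqref{free} it is $O(|J|^{1/4}\|f\|_J)$. For disjoint intervals $J_j\subset J$, the inequalities
of H\"older and Minkowski give
\be\label{var}
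\Big(\sum_j\big(|J_j|^\al\|f\|_{J_j}\big)^\nu\Big)^{1/\nu}
\le|J|^\al\Big(\sum_j\|f\|_{J_j}^2\Big)^{1/2}\le|J|^\al\|f\|_J .
\ee
Since $|J_j|^{1/4}\le|J|^\de|J_j|^\al$, it follows that $\Phi$ is continuous for $f\in\N_T$ and that
\be\label{star}
\|f\|_*\ls\|f\|_{\N_T}.
\ee

Next we check that \eqref{free} also holds for $w=\sum_j\chi_{J_j}w_j$, where the $J_j$ are
disjoint intervals and the $w_j$ are free waves with $\sum\|Z_j\|^2\le1$. The first bound follows
by adding squares. For the second, we have $\Delta_\tau w(t)=\Delta_\tau w_j(t)$ when $t$ and
$t-\tau$ both lie in $J_j$. At all other times $\Delta_\tau w$ involves only values of the $w_j$
within $\tau$ of the ends of $J_j$. These contribute $O(\tau^{1/2}\sum\|Z_j\|^2)$ to
$\int|\Delta_\tau w|^2dt$. For the third, we have $A_\tau w=A_\tau w_j$ on $I$ when
$\tilde I\subset J_j$. For every other $I$,
$$
\|A_\tau w\|^2_{L^\infty(I\times\R)}\ls\tau^{-1/2}\sum_{J_j\cap\tilde I\ne\emptyset}\|Z_j\|^2,
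$$
and each $j$ occurs for a bounded number of such $I$. Lemma \ref{UV} now gives, for $w=Kf$ and for
$w=K_0f$,
\be\label{forced}
\me(w)+\tau^{1/4}\ms_\tau(w)+\frac{\mm_\ell(\Delta_\tau w)}{\tau^{1/4}+\ell^{1/2}}\ls\|f\|_* .
\ee
We apply this to $\Delta_\tau f$, which controls $\mm_\ell(\Delta_\tau^2w)$. Marchaud's identity
$\Delta_\tau=\frac12\Delta_\tau^2+\frac12\Delta_{2\tau}$ and the equality
$\Delta_Tw=\Delta_T^2w$ on $(0,T)$ yield
$\mm_\ell(\Delta_\tau w)\le\sum_{\tau\le\tau'\le T}(\tau/\tau')\,\mm_\ell(\Delta_{\tau'}^2w)$.
Since $\de+\frac14<1$, we conclude that
\be\label{Xstar}
\|w\|_{X_T}\ls\sup_{\tau\le T}\tau^{-\de}\|\Delta_\tau f\|_* .
\ee

On the line no regularity of $f$ is needed. Let $f$ be supported in $0<t<\ell$, and let $w$ be a
free wave on the line with unit data. If $|J|>\tau$, then $\int_J\int w\,\Delta_\tau f$ equals
$-\int_{J\cap(J-\tau)}\int f\,(\Delta_\tau w)(\cdot+\tau)$ plus two integrals over intervals of
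length $\tau$. So by \eqref{free}, for every $J$,
$$
\Big|\int_J\!\int w\,\Delta_\tau f\Big|\ls\min\{\tau,|J|\}^{1/4}(\|f\|_J+\|f\|_{J-\tau})
\le\tau^\de|J|^\al(\|f\|_J+\|f\|_{J-\tau}).
$$
For $\tau\le\ell$ only intervals $J\subset(0,2\ell)$ matter, and \eqref{var} gives
\be\label{smooth}
\|\Delta_\tau f\|_*\ls\tau^\de\ell^\al\|f\|_{(0,\ell)}\quad\text{in the case of }K_0.
\ee
For $\tau>\ell$ this follows from \eqref{star}.

\medskip\noindent\emph{Reflected waves.}
In the notation of Lemma \ref{vdC},
\be\label{SI}
|z\,\mathcal I(z)|\ls1+\Lambda\sqrt t\quad(z\in\R),\qquad
|\Sigma(z)-\mathcal I(z)|\ls1+\Lambda\sqrt t\quad(|z|\le7\pi/4).
\ee
For the first bound, consider separately $|z|\ge4\Lambda t$ and $|z|<4\Lambda t$. For the second,
use the last assertion of the lemma if $\Lambda t\le\pi/16$, and $t^{-1/2}\ls\Lambda\sqrt t$
otherwise. In particular, $|\Sigma(z)|\ls1+\Lambda\sqrt t$ for $\pi/4\le|z|\le7\pi/4$.

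The kernels of $K$ and $K_0$, truncated at frequency $\Lambda$, are twice the real parts of
$$
\mathsf k^\Lambda:=\chi_\Omega(x)\sum_{n\le\Lambda}e^{i\omega_nt}\varphi_n(x)\overline{\varphi_n(y)},
\qquad
\mathsf k_0^\Lambda:=\frac1{2\pi}\int_0^\Lambda e^{i\xi^2t}\cos\xi(x-y)\,d\xi .
$$
We claim that
\be\label{kern}
|\mathsf k^\Lambda-\mathsf k_0^\Lambda|\ls1+\log\Lambda+\Lambda\sqrt t
\qquad(0<t\le1,\ x\in\R,\ |y-\tfrac\pi2|\le\tfrac\pi4).
\ee
For $x\notin\Omega$ this follows from the first bound in \eqref{SI}. Let $x\in\Omega$. At a cost
$O(1+\log\Lambda+\Lambda t)$ we may replace $\omega_n$ by $n^2$, drop the remainders in
\eqref{eig}, and drop the two decaying exponentials in $\varphi_n(y)$. The product of the cosines
is
$$
\frac1{2\pi}e^{i\gamma(x-y)/4}\big[\cos n(x-y)-\sin n(x+y)\big].
$$
By \eqref{SI} and the inequality $|e^{i\gamma z/4}-1|\ls|z|$, its first term gives
$\mathsf k_0^\Lambda+O(1+\Lambda\sqrt t)$. Its second term leads to $\Sigma(\pm(x+y))$. The
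monotone factors $e^{-nx}$ and $e^{-n(\pi-x)}$ are removed by summation by parts, which leads to
partial sums of $\Sigma(\pm y)$ and $\Sigma(\pi\pm y)$. All these arguments have modulus between
$\pi/4$ and $7\pi/4$. This proves \eqref{kern}.

The operator $A_\tau$ averages the kernels in time, and after this averaging the frequencies above
$\Lambda$ contribute $O(1/(\tau\Lambda))$. The choice $\Lambda=\tau^{-1/2}$ shows that the kernel of
$A_\tau(K-K_0)$ is always $O(\tau^{-1/2})$. If $t,\tau\le T$ and $|y-\frac\pi2|\le\frac\pi4$, then
\eqref{kern} with $\Lambda=\tau^{-1/2}T^{-1/4}$ shows that it is $O(\tau^{-1/2}T^{1/4})$. Together
with \eqref{star}--\eqref{smooth}, this establishes the following.

\begin{proposition}\label{Plin}
If $f\in\N_T$, then the solutions with velocities $Kf$ and $K_0f$ are continuous in the energy
norm. For $\tau\le T$, and for both $w=Kf$ and $w=K_0f$,
\be\label{L1}
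\me(w)+\tau^{1/4}\ms_\tau(w)\ls\|f\|_{\N_T},\qquad \|w\|_{X_T}\ls\|f\|_{Y_T}.
\ee
If $f$ is supported in $0<t<\ell$, then
\be\label{L2}
\|K_0f\|_{X_1}\ls\ell^\al\|f\|_{(0,\ell)} .
\ee
Finally, for $f\in L^1$ and $\tau\le T$,
\be\label{L3}
\|A_\tau(K-K_0)f\|_{L^\infty((0,T)\times\R)}
\ls\tau^{-1/2}\int_0^T\!\!\int_\R\big(T^{1/4}+|x-\tfrac\pi2|\big)|f|\,dx\,dt .
\ee
\end{proposition}

\section{A self-similar solution on the line}

In this section we find a nonzero solution of $v=K_0g(v)$ of the form $t^{-\al}V(x/\sqrt t)$.
Until the final statement, constants do not depend on $p$. Let
$$
\Gamma(t,x):=\frac{e^{ix^2/4t}}{\sqrt{4\pi it}},\qquad
\mathsf h_\al(y,z):=\int_0^1s^{-\al-1/2}\,\Gamma(1-s,y-\sqrt s\,z)\,ds,\qquad 0\le\al\le\tfrac14 .
$$
If $F\in L^1(\R)$ is real and even and $f=t^{-1-\al}F(x/\sqrt t)$, then
\be\label{W}
\int_0^te^{i(t-s)\partial_x^2}f(s)\,ds=t^{-\al}W(x/\sqrt t),\qquad
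W(y):=\int_\R\mathsf h_\al(y,z)F(z)\,dz .
\ee

The kernel $\mathsf h_\al(y,z)$ is bounded and jointly continuous in $(\al,y,z)$. Moreover,
\be\label{hdec}
|\mathsf h_\al(y,z)|\ls\jb z^{1/2}\jb y^{-1/2}.
\ee
To see this, let $|y|\ge4\jb z$ and $s_0:=4\jb z^2/y^2$. The interval $(0,s_0)$ contributes
$O(s_0^{1/4})$. On $(s_0,1)$ the amplitude divided by the derivative of the phase is a constant
times
$$
s^{-\al-1/2}(1-s)^{3/2}(y-\sqrt s\,z)^{-1}(y-z/\sqrt s)^{-1}.
$$
These four factors are monotone, and $|z|/\sqrt s\le|y|/2$. So the supremum and the total variation
of the product are $O(s_0^{-3/4}y^{-2})=O(s_0^{1/4})$. An integration by parts gives \eqref{hdec}.

The function $W$ is even and satisfies $W''=i(\frac y2W'+\al W+F)$ in distributions. Hence
$W\in C^1$ and
\be\label{Wp}
W'(y)=i\int_0^ye^{i(y^2-z^2)/4}\big(F(z)+\al W(z)\big)dz .
\ee
Taking $\al=0$ and letting $F$ tend to the Dirac mass, we find Boussinesq's profile
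$$
V_*(y):=\re\mathsf h_0(y,0)=\sqrt{\frac\pi8}-\frac12\int_0^{y^2/4}\frac{\sin s}{\sqrt s}\,ds .
$$
For $y\ne0$ the last integral is positive and at most
$\int_0^\pi s^{-1/2}\sin s\,ds<\int_0^\pi\sqrt{\sin s}\,ds\le\sqrt{2\pi}$. Thus
$|V_*(y)|<V_*(0)$ for $y\ne0$. Also $V_*\to0$ at infinity, and
$V_*\ge\sqrt{\pi/8}-\frac1{24}>\frac12$ on $[-1,1]$.

Now let $\al=1/p$ again. For $0<d\le\frac14$, let $\mathcal C$ be the set of real even functions
$F\in L^1(\jb z\,dz)$ such that
$$
\int_\R F=1,\qquad F\ge0\ \text{on }[-1,1],\qquad\int_{|z|\le d}F\ge\frac13,\qquad
\int_{|z|\ge2d}\jb z|F|\le\al .
$$
It is nonempty, closed and convex. For $F\in\mathcal C$ put $V:=\re W$ and
$\tilde F:=g(V)/\int g(V)$. We show that $\tilde F\in\mathcal C$ if $d$ is small and $p$ is large.

By \eqref{hdec} and \eqref{Wp},
\begin{gather}
|W(y)|\ls\jb y^{-1/2},\qquad |W'(y)|\ls\jb y,\label{Wb}\\
V'(y)\le C_1\al-\int_0^y\sin\frac{y^2-z^2}4\,F(z)\,dz\le C_1\al\qquad(0\le y\le1),\label{Vp}
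\end{gather}
with absolute constants. By \eqref{hdec} and the continuity of the kernel,
$\|V-V_*\|_{L^\infty}\to0$ as $(d,\al)\to0$, uniformly in $F\in\mathcal C$. We fix $d$ so small that
$e^{4C_1d}\le\frac32$ and that, for all large $p$,
$$
V\ge\tfrac12\ \text{on }[-1,1],\qquad \sup_{|y|\ge1}|V(y)|\le V(0)-c
$$
with some $c>0$. For $d\le y\le1$ the integral in \eqref{Vp} is at least
$\frac16\sin\frac{y^2-d^2}4$. Hence there is $\vartheta<1$ such that $|V(y)|\le\vartheta V(0)$ for
$|y|\ge2d$ and all large $p$. By \eqref{Wb},
$$
\int_{|y|\ge2d}\jb y|g(V)|\ls\vartheta^{p-5}V(0)^{p+1},\qquad
\int_{|y|\le2d}g(V)\ge\int_{|y|\le1/p}g(V)\gtrsim\frac1pV(0)^{p+1}.
$$
So for large $p$ we have $\int g(V)>0$, and $\tilde F$ satisfies the first, second and fourth
conditions that define $\mathcal C$. By \eqref{Vp}, $(\log g(V))'\le2(p+1)C_1\al\le4C_1$ on
$[0,1]$. Therefore $\int_d^{2d}\tilde F\le\frac32\int_0^d\tilde F$, and
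$\int_{|z|\le d}\tilde F\ge\frac25(1-\al)\ge\frac13$. This is the third condition.

For fixed $p$ the map $F\mapsto\tilde F$ is continuous on $\mathcal C$ by \eqref{hdec}, and its
range is precompact by \eqref{Wb}. Schauder's theorem gives a fixed point. If we multiply the
corresponding $V$ by $(\int g(V))^{-1/p}$, we obtain a function that satisfies
$V=\re\int\mathsf h_\al(\cdot,z)g(V(z))\,dz$. In view of \eqref{W} we have the following result.

\begin{proposition}\label{Pss}
There is $p_0\ge50$ such that for each $p\ge p_0$ there is $V\in C^1(\R)$ with $V(0)>0$,
$|V|\ls\jb y^{-1/2}$ and $|V'|\ls\jb y$, for which $v=t^{-\al}V(x/\sqrt t)$ satisfies $v=K_0g(v)$.
\end{proposition}

\section{Extinction for the equation with nonlinear damping}

In this section $p\ge p_0$ is fixed. We reverse time in \eqref{eq} and look for a nonzero solution
of the clamped problem
\be\label{rev}
u_{tt}+u_{xxxx}-\gamma u_{tx}=g(u_t)+Ru,\qquad u=u_t=0\ \text{at }t=0 .
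\ee
From now on $K$ and $\A$ are the operators of Section 3 with $-\gamma$ in place of $\gamma$. Then
\eqref{rev} reads $v=K(g(v)+Ru)$, where $u=\int_0^tv\,ds$ and $Ru$ is extended by zero outside
$\Omega$. Put
$$
y:=\frac{x-\pi/2}{\sqrt t},\qquad v_0:=t^{-\al}V(y),\qquad f_0:=g(v_0),\qquad\rho:=g'(v_0),
$$
and write $v=v_0+\phi$. Since $v_0=K_0f_0$, the equation becomes
\be\label{fp}
\phi-\cL\phi=\cR(\phi):=(K-K_0)(f_0+\rho\phi)+K(Q+Ru),
\ee
where $\cL\phi:=K_0(\rho\phi)$ and $Q:=g(v_0+\phi)-f_0-\rho\phi$.

By Proposition \ref{Pss},
\be\label{core}
t^\al(|f_0|+t|\partial_tf_0|)+|\rho|+t|\partial_t\rho|\ls t^{-1}\jb y^{-10}.
\ee
On the time intervals $B_\ell:=(\ell/2,\ell)$, $\ell\le T$, this gives
\be\label{f0}
\|\chi_{B_\ell}f_0\|_{\N_T}\ls\ell^\de,\qquad
\|\chi_{B_\ell}\Delta_\tau f_0\|_{\N_T}\ls\tau\ell^{\de-1}\quad(\ell\ge4\tau).
\ee
For small times we always use the inequality
$\|\chi_{(0,s)}\Delta_\tau f\|_{\N_T}\le2\|\chi_{(0,s)}f\|_{\N_T}$. It follows that
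$\|f_0\|_{Y_1}<\infty$. So by \eqref{L1} both $\|v_0\|_{X_1}$ and
$$
M:=1+\|(K-K_0)f_0\|_{X_1}
$$
are finite.

\medskip\noindent\emph{Inversion of $1-\cL$.}
We use a Mellin transform and a generic weight, as is customary for problems with conical points.
For $\eta>0$ let $\cZ$ be the Hilbert space with norm
$$
\|\psi\|_\cZ^2:=\int_0^\infty\!\!\int_\R\big|t^{\al-\eta}\psi(t,\tfrac\pi2+\sqrt t\,y)\big|^2
\,\frac{dy}{\jb y^2}\,\frac{dt}t .
$$
Let $\mathcal G(s)$ be the integral operator with kernel $\re\Gamma(1-s,y-\sqrt s\,z)\,g'(V(z))$.
Its Hilbert--Schmidt norm on $L^2(\jb y^{-2}dy)$ is $O((1-s)^{-1/2})$. If we regard
$t^{\al-\eta}\psi$ as a function of $(\log t,y)$, then $\cL$ becomes a convolution in $\log t$ with
an integrable operator kernel. Its symbol is $\widehat\cL(\eta+i\omega)$, $\omega\in\R$, where
$$
\widehat\cL(\lambda):=\int_0^1s^{\lambda-\al-1/2}\,\mathcal G(s)\,ds .
$$
These operators are compact, are analytic for $\re\lambda>\al-\frac12$, and tend to zero as
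$\re\lambda\to\infty$. By the analytic Fredholm theorem, $1-\widehat\cL(\lambda)$ is invertible
outside a countable set. We fix $\eta\in(0,\frac1{15})$ so that the line $\re\lambda=\eta$ misses
this set. By the Riemann--Lebesgue lemma $\widehat\cL\to0$ at both ends of this line, so the
inverses are uniformly bounded on it. By Plancherel's theorem, $1-\cL$ has a bounded inverse on
$\cZ$. The inverse preserves real functions.

By \eqref{core} and the Cauchy--Schwarz inequality,
$\|\rho\psi\|_{B_\ell}\ls\ell^{\eta-\al}\|\psi\|_\cZ$. Applying \eqref{L2} to each
$\chi_{B_\ell}\rho\psi$, $\ell\le T$, we get
\be\label{LZ}
\|\cL\psi\|_{X_T}\ls T^\eta\|\psi\|_\cZ .
\ee

\medskip\noindent\emph{Estimates of $\cR$.}
For a small dyadic $T_0$, to be chosen below, let
$$
\cK:=\big\{\phi\in C([0,T_0];L^2(\R)):\ \|\phi\|_{X_{T_0}}\le M,\ \
[\phi]_T\le T^\eta\ \text{for all }T\le T_0\big\}.
$$
Let $\phi\in\cK$, $T\le T_0$ and $\eb:=T^\eta$. Then $T^{1/4}\le\eb^{2\de}$ and
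$T^{1/12}\le\eb^{5/4}$. The constants below do not depend on $\phi$ or $T_0$.

First, $\Delta_\tau(\rho\phi)=\rho\Delta_\tau\phi+(\Delta_\tau\rho)\,\phi(\cdot-\tau)$. So
\eqref{core}, \eqref{i1} and the definition of $X_T$ give
\be\label{rphi}
\begin{aligned}
\|\chi_{B_\ell}\rho\phi\|_{\N_T}&\ls\ell^{-1/4}\mm_\ell(\phi)\ls\eb^{4\de}\ell^\de,\\
\|\chi_{B_\ell}\Delta_\tau(\rho\phi)\|_{\N_T}&\ls\tau^\de\big((\tau/\ell)^{1/4}+\ell^{1/4}\big)
\qquad(\ell\ge4\tau).
\end{aligned}
\ee
Using the first bound for $\ell\le4\tau\eb^{-2}$ and the second otherwise, we obtain
\be\label{e1}
\|\rho\phi\|_{Y_T}\ls\eb^{2\de}.
\ee

Next, let $f:=f_0+\rho\phi$, and let $s$ be the largest dyadic number not exceeding
$\min\{T,4\tau T^{-1/3}\}$. By \eqref{f0} and \eqref{rphi},
$\|\chi_{(s,T)}\Delta_\tau f\|_{\N_T}\ls\tau^\de T^{1/12}$. By \eqref{L1}, this part of
$\Delta_\tau f$ contributes $O(\tau^{-\al}T^{1/12})$ to $A_\tau(K-K_0)\Delta_\tau f$. By
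\eqref{core} and \eqref{i1}, $\int_0^s\int\jb y|f|\,dx\,dt\ls s^{1/2-\al}$. Since
$|x-\frac\pi2|\le T^{1/4}\jb y$, estimate \eqref{L3} shows that the part in $(0,s)$ contributes
$O(\tau^{-1/2}T^{1/4}s^{1/2-\al})=O(\tau^{-\al}T^{1/12})$. Hence
\be\label{e2}
[(K-K_0)(f_0+\rho\phi)]_T\ls T^{1/12}\le\eb^{5/4}.
\ee

We turn to $Q$. As a function of $(v_0,\phi)$ it satisfies
$$
|\partial_\phi Q|\ls(|v_0|+|\phi|)^{p-1}|\phi|,\qquad
|\partial_{v_0}Q|\ls(|v_0|+|\phi|)^{p-2}|\phi|^2 .
$$
Put $\beta:=\eb^{1-10\al}$, and let $P$ be the sum of the values of $|v_0|+\beta^{-1}|\phi|$ at the
times $t$ and $t-\tau$. Then
$$
|\Delta_\tau Q|\ls P^p\big(\beta|\Delta_\tau\phi|+\beta^2|\Delta_\tau v_0|\big).
$$
We apply Lemma \ref{int} to $\phi$, and also to $v_0$ with $1$ in place of $\eb$. By \eqref{i3},
$\|P^pw\|_{\N_T}\ls\|w\|_{\cS_T}$. So by \eqref{i2}, and because $p\ge50$,
\be\label{e3}
\|Q\|_{Y_T}\ls\beta\eb^{2\de}+\beta^2=\eb^{3/2-12\al}+\eb^{2-20\al}\ls\eb^{5/4}.
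\ee
Finally, the bound on $\me(\Delta_\tau v)$ gives $\|\Delta_\tau u(t)\|_{H^2(\Omega)}\ls\tau^\de$.
Since $\Omega$ is bounded,
\be\label{e4}
\|Ru\|_{Y_T}\ls T^{3/4}\le\eb^{5/4}.
\ee
By \eqref{L1} and \eqref{e1}--\eqref{e4},
\be\label{Rest}
\|\cR(\phi)\|_{X_{T_0}}\le M-1+CT_0^{2\de\eta},\qquad[\cR(\phi)]_T\ls T^{5\eta/4}\quad(T\le T_0).
\ee
Now \eqref{i1} with $\ell=T$ gives
$\|\cR(\phi)\|_{L^\infty_xL^2_t(0,T)}\ls T^{5\de\eta+1/2-\al}$. Since $5\de>\frac{11}{10}$,
summation over the intervals $B_T$ yields
\be\label{RZ}
\|\chi_{(0,T_0)}\cR(\phi)\|_\cZ\ls T_0^{\eta/10}.
\ee

\medskip\noindent\emph{The fixed point.}
Let $\psi:=(1-\cL)^{-1}\big(\chi_{(0,T_0)}\cR(\phi)\big)$, and let $\Psi(\phi)$ be its restriction
to $[0,T_0]$. Then $\Psi(\phi)=\cR(\phi)+\cL\psi$, which is continuous in $L^2(\R)$ by Proposition
\ref{Plin}. By \eqref{LZ}, \eqref{Rest} and \eqref{RZ},
$$
\|\Psi(\phi)\|_{X_{T_0}}\le M-1+CT_0^{\eta/10},\qquad
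[\Psi(\phi)]_T\le CT_0^{\eta/10}\,T^\eta\quad(T\le T_0).
$$
So $\Psi(\cK)\subset\cK$ if $T_0$ is small.

The set $\cK$ is convex and contains $0$. It is compact in $C([0,T_0];L^2_{\rm loc}(\R))$. Indeed,
its elements are uniformly H\"older continuous in $L^2(\R)$. They differ from $A_\tau\phi$ by
$O(\tau^\de)$, and $A_\tau\phi(t)$ is bounded in $H^2(\R)$ for fixed $\tau$. The inequalities that
define $\cK$ pass to limits in distributions.

To see that $\Psi$ is continuous, let $\phi_j\to\phi$ in $\cK$. By \eqref{XLp},
$g(v_0+\phi_j)\to g(v_0+\phi)$ in $L^1((0,T_0)\times\Omega)$. Since $\|\rho(t)\|\ls t^{-3/4}$, we
have $\rho\phi_j\to\rho\phi$ in $L^1((0,T_0)\times\R)$. Also $Ru_j\to Ru$ weakly in $L^2$. Thus
$\cR(\phi_j)\to\cR(\phi)$ in distributions and, by \eqref{RZ}, weakly in $\cZ$. Hence
$\Psi(\phi_j)\to\Psi(\phi)$ in distributions, and by compactness in $\cK$.

The Schauder--Tychonoff theorem gives $\phi\in\cK$ that solves \eqref{fp}. For $v=v_0+\phi$ we have
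$g(v)+Ru\in\N_{T_0}$ and $v\in L^{p+2}$. So $U=(u,v)$ is continuous in $H$ and solves \eqref{rev}.

\medskip\noindent\emph{Energy and regularity.}
The bound in $X_{T_0}$ gives $\|U(t)\|_H\ls t^\de$. Since $V(0)>0$, we have
$\|v_0(\cdot,x)\|_{L^2(B_T)}\gtrsim T^{1/2-\al}$ for $|x-\frac\pi2|\le c\sqrt T$. By \eqref{i1} the
same norm of $\phi$ is $O(T^{4\de\eta+1/2-\al})$. If $T_0$ is small, it follows that
$\int_{B_T}\|v\|^2dt\gtrsim T^{1+2\de}$ for all $T\le T_0$. By \eqref{energy} the energy is
nondecreasing along \eqref{rev}. So \eqref{coer} shows that $\E(u(t))$ is comparable to $t^{2\de}$
on $(0,T_0]$.

Fix $t_*\in(0,T_0]$. For $\tau\le t_*$ let $J:=(t_*-\tau,t_*)$. By \eqref{L1}, and by Lemma
\ref{int} applied to $v$ with $\eb=1$,
\begin{multline*}
\|U(t_*)-e^{\tau\A}U(t_*-\tau)\|_H\ls\|\chi_J(g(v)+Ru)\|_{\N_{T_0}}
\ls\|\chi_Jv\|_{\cS_{T_0}}+\tau^{3/4}\\
\ls\sum_\ell\ell^{-1/4}\min\{\ell,\tau\}^{1/4+\de}+\tau^{3/4}\ls\tau^\de .
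\end{multline*}
Also $\|U(t_*)-U(t_*-\tau)\|_H\ls\tau^\de$. Therefore $\|(e^{s\A}-1)U(t_*)\|_H\ls s^\de$ for dyadic
$s$, and by binary expansion for all $s\in(0,1]$. The averages
$\tau^{-1}\int_0^\tau e^{s\A}U(t_*)\,ds$ then satisfy \eqref{Htheta} with $\theta=\de$, so
$U(t_*)\in\cH_\de$.

The function $u(t_*-t)$, continued by zero for $t\ge t_*$, solves \eqref{eq}. In the original
variables we have obtained the following theorem.

\begin{theorem}\label{T1}
Let $p\ge p_0$, where $p_0$ is the absolute constant of Proposition \ref{Pss}, and let \eqref{coer}
hold. Then for every sufficiently small $t_*>0$ problem \eqref{riser}--\eqref{bc} has a solution
with initial data in $\cH_{1/4-1/p}$ such that $u(t)=0$ for $t\ge t_*$ and
$$
c\,(t_*-t)^{\frac12-\frac2p}\le\E(u(t))\le C\,(t_*-t)^{\frac12-\frac2p},\qquad0\le t\le t_*,
$$
where $c$ and $C$ are positive constants.
\end{theorem}

\section{Lower estimate for smoother solutions}

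In this section $p\ge8$, $\de<\theta<1$, and $u$ is a solution of \eqref{eq} with
$0\ne U(0)\in\cH_\theta$. Constants may depend on $U(0)$, but not on time.

First we show that $U(t)$ stays bounded in $\cH_\theta$, by nonlinear interpolation in the manner
of Tartar \cite{Ta}. Suppose that a family $v^\tau$ satisfies
\be\label{fam}
\|v^\tau\|_{H^2}\ls\tau^{\theta-1},\qquad\|v^\tau-v^{2\tau}\|\ls\tau^\theta .
\ee
By the Gagliardo--Nirenberg inequality, and since $\theta\ge\de$,
$$
\|v^\tau-v^{2\tau}\|_{L^{2p+2}}\ls\tau^{\theta-\frac p{4p+4}}\le\tau^{\frac{\theta-1}{p+1}} .
$$
Summing a geometric series, we see that \eqref{fam} implies
\be\label{gv}
\|g(v^\tau)\|\ls\tau^{\theta-1}.
\ee
Let $U^\tau(t)=(u^\tau(t),v^\tau(t))$ be the solutions whose data approximate $U(0)$ as in
\eqref{Htheta}. Then \eqref{fam} holds at $t=0$. By \eqref{gv} and the equation,
$\|U^\tau_t\|_H\ls\tau^{\theta-1}$ at $t=0$, and hence at all times. The contraction property gives
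$\|U(t)-U^\tau(t)\|_H\ls\tau^\theta$. So \eqref{fam} and \eqref{gv} hold at all times, and the
equation yields
\be\label{prop}
\|U(t)-U^\tau(t)\|_H+\tau\|U^\tau(t)\|_D\ls\tau^\theta,\qquad t\ge0 .
\ee

Next, let $z$ be a finite-energy solution, defined for all real $t$, of the undamped clamped
problem
\be\label{und}
z_{tt}+z_{xxxx}+\gamma z_{tx}=Rz .
\ee
Its energy $\E(z)$ is constant. On $(0,1)$ the velocity $z_t$ is the sum of a free wave and
$K(Rz)$, where $K$ now corresponds to $\gamma$ and $\|Rz\|_{\N_1}\ls\E(z)^{1/2}$. By \eqref{free},
\eqref{L1} and \eqref{Lp},
\be\label{zt}
\|A_\tau z_t\|_{L^{p+2}(J\times\Omega)}\ls\tau^{-\sigma}\E(z)^{1/2},\qquad
\sigma:=\frac{p\de}{p+2},\quad\tau\le\frac12,
\ee
for $J=(\frac12,1)$. By translation in time this holds for every interval $J$ of length $\frac12$.

Fix $t\ge0$ and $J=(t,t+\frac12)$. Let $z$ solve \eqref{und} with data $U(t)$ at time $t$, and put
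$\eb:=\E(u(t))^{1/2}$. The function $\Delta_\tau z$ also solves \eqref{und}, and by \eqref{prop} we
have $\E(\Delta_\tau z)^{1/2}\ls\min\{\eb,\tau^\theta\}$. Since
$z_t=A_{1/2}z_t+\frac12\sum_{\tau\le1/4}A_\tau\Delta_\tau z_t$ and $0<\sigma<\theta$, estimate
\eqref{zt} gives
$$
\|z_t\|_{L^{p+2}(J\times\Omega)}\ls\eb+\sum_\tau\tau^{-\sigma}\min\{\eb,\tau^\theta\}
\ls\eb^{1-\sigma/\theta}.
$$
We now compare $u$ with $z$, as Haraux \cite{Ha1} did for linear damping. Identity \eqref{energy}
for $u-z$ gives $\int_J\int_\Omega g(u_t)(u_t-z_t)\le0$. By H\"older's inequality,
$\|u_t\|_{L^{p+2}(J\times\Omega)}\le\|z_t\|_{L^{p+2}(J\times\Omega)}$. Identity \eqref{energy} for
$u$ then yields
$$
\E(u(t))-\E(u(t+\tfrac12))\le C_2\,\E(u(t))^{1+\kappa},\qquad
\kappa:=\frac p2\Big(1-\frac\de\theta\Big).
$$

If the energy does not tend to zero, it is bounded below by a positive constant. Otherwise, by
continuity, there is $t_0$ with $0<C_2\E(u(t_0))^\kappa\le\frac12$. The numbers
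$\E_j:=\E(u(t_0+j/2))$ then satisfy $\E_{j+1}\ge\E_j(1-C_2\E_j^\kappa)>0$, and hence
$\E_{j+1}^{-\kappa}\le\E_j^{-\kappa}+C$. Since the energy is monotone, we arrive at the following
theorem.

\begin{theorem}\label{T2}
Let $p\ge8$ and $\frac14-\frac1p<\theta<1$, and let \eqref{coer} hold. Then for every solution of
\eqref{riser}--\eqref{bc} with nonzero initial data in $\cH_\theta$ there is $c>0$ such that
$$
\E(u(t))\ge c\,(1+t)^{-\frac{8\theta}{(4\theta-1)p+4}},\qquad t\ge0 .
$$
In particular, the space $\cH_{1/4-1/p}$ in Theorem \ref{T1} cannot be replaced by $\cH_\theta$
with a larger $\theta$.
\end{theorem}

\begin{remark}\label{R1}
Theorem \ref{T1} remains true if $g$ is replaced by a nondecreasing function $g+g_1$, where $g_1$ is
globally Lipschitz and $g_1(0)=0$. Indeed, the term $\chi_\Omega g_1(v)$ satisfies \eqref{e4} and
depends continuously on $\phi$ in $L^2$, so it can be carried along with $Ru$. For example, given
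$S>0$ and $p\ge p_0$, the drag may be $|s|s$ for $|s|\le S$ and $S^{1-p}|s|^ps$ for $|s|>S$.
\end{remark}

\begin{remark}
As $\theta\to1$, the exponent in Theorem \ref{T2} tends to $8/(3p+4)$, which is less than
$(p+1)/(p+2)$ for $p\ge8$. So for these $p$ the rate $t^{-(p+1)/(p+2)}$ stated in
\cite[Theorem 3.2]{KNT} fails for every nonzero solution with data in $D$. In the argument given
there, H\"older's inequality bounds $\int_0^t\|u_t\|^2ds$ by $Ct^{p/(p+2)}$, which leads to the
rate $t^{-2/(p+2)}$. Global asymptotic stability is not affected.
\end{remark}

\begin{remark}
The exponent $\frac12-\frac2p$ is positive exactly when $p>4$. We do not know whether Theorem
\ref{T1} holds in this whole range. Section 5 uses only $p\ge50$ and the existence of a profile as
in Proposition \ref{Pss}.
\end{remark}

\end{document}
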